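# CERTIFIABLY ROBUST INTERPRETATION: A SHORT PROOF OF THE SHARP TOP-k CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Liu et al. turns a bound on Rényi divergence into a guarantee that an interpretation map keeps most of its top $k$ pixels. As printed, the theorem is false: it fails on a map with four pixels. We prove its sharp form by sorting a vector and applying Hölder's inequality once. The new threshold equals the printed one whenever the printed one is the minimum divergence it was claimed to be. We also determine exactly when Rényi robustness forces top-$k$ robustness, so no true instance of the original theorem is lost. Certified radii follow for every $\ell_d$-norm, $1\le d\le\infty$.

## FIELD OF THE WORK

This paper concerns interpretation maps of neural networks, and in particular the proof that a smoothed map retains its most important pixels under bounded perturbations.

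## BACKGROUND OF THE WORK

An interpretation map scores the pixels of an image by their influence on a prediction. Very small changes to the image can rearrange these scores; see Ghorbani et al. [1]. Levine et al. [2] showed that averaging over Gaussian noise protects the top $k$ pixels against $\ell_2$ perturbations.

Rényi differential privacy (RDP), introduced by Mironov [3], gives another route to such guarantees. Li et al. [4, Lemma 1] found the least Rényi divergence needed to move the largest entry of a probability vector. An extension to top-$k$ overlap is Theorem 2 of Liu et al., "Certifiably Robust Interpretation" [5] (hereinafter "Liu"), and all the radii certified there depend on it. Its proof describes a minimizer through several exchange claims and then solves a Karush–Kuhn–Tucker system. Hu et al. [6, Lemma B.2] use the same scheme for the opposite direction of the divergence. We know of no shorter earlier treatment.

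That scheme asserts that the minimizer is constant on a block of entries around rank $k$. In Liu this comes from claim 3°, which says that the minimizer is ordered in the same way as the original map. The claim can fail once two or more pixels must be displaced.

Several ideas used below are due to others. Pooling the entries that violate an order constraint, and the optimality of one solution for many convex losses, are classical in isotonic regression [7]; see also [8]. Dvijotham et al. [9] certify smoothed classifiers by duality for divergences, and our Hölder step is an explicit dual certificate. The one-dimensional noise calculations are known [3, 5, 10]. So is the dependence of smoothing radii on dimension when $d>2$ [11, 12, 13], which underlies Example 3.

## SUMMARY OF THE WORK

We take the pixels that are cheapest to remove from the top $k$ and cap their scores at a level $\tau$. We take the pixels that are cheapest to bring in and raise their scores to at least $\tau$. For one value of $\tau$, Hölder's inequality against this clipped vector bounds the divergence of every violating map. The proof never has to locate a minimizer or solve optimality conditions.

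We do not prove Liu's statement literally, because Examples 1–3 refute both Theorem 2 of Liu and each row of the table of radii in its FIG. 5. Theorems 1–3 below give the corrected chain from noise to top-$k$ robustness. Theorem 4, which that chain does not need, gives the exact range in which Liu's hypothesis implies Liu's conclusion. We treat the expected smoothed map, as Liu's Theorems 1–3 do. Liu's separate sampling estimate and experiments are not examined.

## DETAILED DESCRIPTION

### Definitions

For probability vectors $p,q$ on $[n]=\{1,\dots,n\}$ and $1<\alpha<\infty$, put

$$
D_\alpha(q\|p)=\frac1{\alpha-1}\ln\sum_i q_i^\alpha p_i^{1-\alpha},
\qquad
D_1(q\|p)=\sum_i q_i\ln\frac{q_i}{p_i}.
$$

The divergence is infinite if $q_i>0=p_i$ for some $i$, and it is positive unless $q=p$. For general distributions, integrals replace the sums. Throughout, $1\le\alpha<\infty$ and $0\le\epsilon<\infty$.

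As in Liu, interpretation maps are normalized to be probability vectors. A map $h$ is *$(\alpha,\epsilon,L)$-Rényi robust* if

$$
D_\alpha(h(x)\|h(\tilde x))\le\epsilon\quad\text{whenever }\|x-\tilde x\|_d\le L .
$$

The two inputs can be interchanged, so this bounds the divergence in both directions. A randomized map is *$(\alpha,\epsilon,L)$-RDP* if its output distributions satisfy the same condition.

Fix $x$, write $m=h(x)$, and number the pixels so that $m_1\ge\dots\ge m_n$. Let $T_k(q)$ be the indices of the $k$ largest entries of $q$, with ties going to the smaller index. For $0<\beta\le1$, call $q$ *violating* if $|T_k(q)\cap[k]|<\beta k$. Equivalently, at least

$$
k_0=\lfloor(1-\beta)k\rfloor+1
$$

members of $[k]$ have left the top $k$. The map $h$ is *$\beta$-top-$k$ robust at $x$ with radius $L$* if no $h(\tilde x)$ with $\|x-\tilde x\|_d\le L$ is violating.

If $D_\alpha(q\|m)<\infty$, then $q$ vanishes wherever $m$ does. When $m$ has fewer than $k+k_0$ positive entries, no such $q$ is violating and robustness is automatic. Otherwise the zero entries can be ignored. We therefore assume that $m$ is positive and $n\ge k+k_0$, and set

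$$
A=\{k-k_0+1,\dots,k\},\qquad B=\{k+1,\dots,k+k_0\},\qquad S=A\cup B .
$$

Theorem 2 of Liu asserts that Rényi robustness implies $\beta$-top-$k$ robustness when $\epsilon$ is at most

$$
\epsilon_{\rm robust}(\alpha)=-\ln\Big(2k_0M+\sum_{i\notin S}m_i\Big),
\qquad
M=\Big(\frac1{2k_0}\sum_{i\in S}m_i^{1-\alpha}\Big)^{\frac1{1-\alpha}}. \tag{1}
$$

At $\alpha=1$, $M$ is the geometric mean.

In reading Liu we follow its proof of that theorem, in which top-$k$ sets have $k$ elements and the divergence contains a sum (the definition prints a product). Our $S$ is the set Liu describes in words. The printed index range has two further elements, which would only increase (1).

### The clipped map

For $\tau>0$ define

$$
w_i(\tau)=\begin{cases}\min(m_i,\tau),&i\in A,\\ \max(m_i,\tau),&i\in B,\\ m_i,&i\notin S,\end{cases}
\qquad
c_i(\tau)=\begin{cases}(w_i(\tau)/m_i)^{\alpha-1}-1,&\alpha>1,\\ \ln(w_i(\tau)/m_i),&\alpha=1.\end{cases}
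$$

Each $c_i$ is continuous and nondecreasing. Their sum is strictly increasing, since $c_k$ is so below $m_k$ and $c_{k+1}$ is so above $m_{k+1}$. The sum is at most $0$ at $\tau=\min_S m_i$ and at least $0$ at $\tau=\max_S m_i$. Let $\tau_*$ be its unique zero, and put

$$
\epsilon_*(\alpha)=-\ln\sum_i w_i(\tau_*). \tag{2}
$$

The equation for $\tau_*$ says that it is the power mean of order $1-\alpha$ of the clipped entries. Thus (2) has the form of (1), but pools only those entries of $S$ that need to move.

### Statements

**Theorem 1 (RDP → Rényi robustness).** *If a randomized map with values in the probability vectors is $(\alpha,\epsilon,L)$-RDP, then its expectation is $(\alpha,\epsilon,L)$-Rényi robust.*

**Theorem 2 (Rényi robustness → $\beta$-top-$k$ robustness).** *If $h$ is $(\alpha,\epsilon,L)$-Rényi robust and $\epsilon\le\epsilon_*(\alpha)$, then $h$ is $\beta$-top-$k$ robust at $x$ with radius $L$. Moreover:*

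*(a) $\epsilon_*(\alpha)=\inf\{D_\alpha(q\|m):q\text{ is violating}\}$.*

*(b) $\epsilon_*(\alpha)\le\epsilon_{\rm robust}(\alpha)$, with equality if and only if $m_{k+1}\le M\le m_k$. In particular, equality always holds when $k_0=1$.*

Liu's Rényi-Robust-Smooth method starts from a measurable base interpreter and a probability vector $v_1\ge\dots\ge v_n$ of scores. Let $F(z)$ give the score $v_j$ to the pixel that the interpreter ranks $j$-th on input $z$. Let $\delta$ have independent coordinates with density proportional to $\exp(-|z/s|^b)$, where $s=\sigma\sqrt{\Gamma(1/b)/\Gamma(3/b)}$, so that each has variance $\sigma^2$. The expected smoothed map is $h(x)=\mathbb E\,F(x+\delta)$. Write

$$
\psi_\alpha(u)=\frac1{\alpha-1}\ln\frac{\alpha e^{(\alpha-1)u}+(\alpha-1)e^{-\alpha u}}{2\alpha-1}
$$

and, for even $b$,

$$
\kappa(u)=\sum_{j=1}^{b/2}\binom b{2j}\frac{\Gamma\big((b+1-2j)/b\big)}{\Gamma(1/b)}\;n^{\max(0,\,1-2j/d)}\,u^{2j}.
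$$

**Theorem 3 (Noise level → RDP).** *The map $x\mapsto F(x+\delta)$ is $(\alpha,\epsilon,L)$-RDP with the parameters in the table. Consequently $h$ is $\beta$-top-$k$ robust at $x$ with the radius shown.*

| Norm | Noise | Order | $\epsilon$ | Certified radius |
|---|---|---|---|---|
| $d=1$ | Laplace, $b=1$ | $\alpha>1$ | $\psi_\alpha(L/s)$ | $s\,\sup_{\alpha>1}\psi_\alpha^{-1}(\epsilon_*(\alpha))$ |
| $1\le d\le2$ | Gaussian, $b=2$ | $\alpha>1$ | $\alpha L^2/(2\sigma^2)$ | $\sigma\sup_{\alpha>1}\sqrt{2\epsilon_*(\alpha)/\alpha}$ |
| $1\le d\le\infty$ | any even $b$ | $\alpha=1$ | $\kappa(L/s)$ | $s\,\kappa^{-1}(\epsilon_*(1))$ |

Besides replacing $\epsilon_{\rm robust}$ by $\epsilon_*$, the table corrects the constants in Liu's Laplace formula and supplies the powers of $n$ missing from Liu's last row.

Theorem 2 uses only one direction of the divergence. The same clipped vectors give the exact answer when both are used. Let $q^\tau=w(\tau)/\sum_iw_i(\tau)$.

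**Theorem 4 (Exact range of the implication).** *Fix $m$ and $L>0$. Every $(\alpha,\epsilon,L)$-Rényi robust map with $h(x)=m$ is $\beta$-top-$k$ robust at $x$ with radius $L$ if and only if*

$$
\epsilon\le\inf_{\tau>0}\max\{D_\alpha(q^\tau\|m),\,D_\alpha(m\|q^\tau)\}. \tag{3}
$$

### Examples

The following examples show that the corrections are necessary. None has a tie between ranks $k$ and $k+1$, so none depends on the tie convention.

**Example 1 (Liu's Theorem 2 fails).** Let $n=4$, $k=2$, $\beta=\frac12$ and $\alpha=2$. Then $k_0=2$ and $S=[4]$. Take

$$
m=\tfrac1{24}(8,8,7,1),\qquad q=\tfrac1{24}(3,3,14,4).
$$

Their top-2 sets are disjoint, yet

$$
e^{D_2(q\|m)}=\tfrac{185}{96}<2,\qquad
e^{D_2(m\|q)}=\tfrac{557}{288}<2,\qquad
e^{\epsilon_{\rm robust}(2)}=\tfrac1{16}\sum_i\tfrac1{m_i}=\tfrac{117}{56}>2 .
$$

The map equal to $m$ at $x$ and to $q$ elsewhere satisfies Liu's hypothesis with $\epsilon=\ln2$ and has overlap zero. Here $\tau_*=\frac1{10}$ and $\epsilon_*(2)=\ln\frac{120}{71}$. The extremal vector is $\frac1{71}(12,12,35,12)$, which is not constant on $S$.

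**Example 2 (Liu's Gaussian and Laplace radii fail).** Keep $n,k,\beta$, and take $\sigma=1$ and $v=(1,0,0,0)$. Choose $u>0$ with $\Pr[\delta_1\le u]=\frac23$, and let $a$ be large. Let the interpreter rank pixel $1,2,3$ or $4$ first according as $z_1$ lies in $(-\infty,-u]$, $(-u,u]$, $(u,2a]$ or $(2a,\infty)$. With $\eta=\Pr[\delta_1>2a]$,

$$
h(0)=(\tfrac13,\tfrac13,\tfrac13-\eta,\eta),\qquad \epsilon_{\rm robust}(2)\ge\ln\frac1{16\eta}.
$$

At $\tilde x=(a+u,0,0,0)$, the first two scores add up to $\Pr[\delta_1\le-a]$. The fourth score, $\Pr[\delta_1>a-u]$, is larger, and the third tends to $1$. So the overlap is zero at distance $a+u$.

For Gaussian noise, $\eta\le e^{-2a^2}$, and Liu's radius is at least $\sqrt{\epsilon_{\rm robust}(2)}\ge\sqrt{2a^2-\ln16}$. For Laplace noise, $\eta=\frac12e^{-2\sqrt2a}$. The order-2 privacy bound, as printed or as corrected, is at most $\sqrt2L+\ln3$, so Liu's radius is at least $2a-O(1)$. Both radii exceed $a+u$ for large $a$.

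**Example 3 (Liu's radius for $d>2$ fails).** Fix $2<d<\infty$ and $b=2\lceil d/2\rceil$, which is Liu's choice for large $n$. Take $k=\beta=1$ and $v=(1,0,\dots,0)$. Rank pixel 1 first if $\sum_iz_i>0$, and pixel 2 first otherwise. At $x=2\sigma n^{-1/2}(1,\dots,1)$, Chebyshev's inequality gives $m_1\ge\frac34$. Hence

$$
\epsilon_{\rm robust}(1)=-\ln(2\sqrt{m_1m_2})\ge\ln(2/\sqrt3),
$$

and Liu's radius has a positive lower bound independent of $n$. But the two scores are interchanged at $-x$, whose distance from $x$ is $4\sigma n^{1/d-1/2}\to0$.

### Proof of Theorem 1

This is the usual data-processing argument. Let $P,Q$ be the distributions of the output $y$ at two inputs within distance $L$. Let $p,q$ be their means and $\rho=dP/dQ$. Put $f(u)=u^\alpha$, or $f(u)=u\ln u$ if $\alpha=1$. Jensen's inequality for the probability measure $y_i\,dQ/q_i$ gives

$$
q_i\,f(p_i/q_i)\le\int y_i\,f(\rho)\,dQ .
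$$

Indices with $q_i=0$ have $p_i=0$ and contribute nothing. Summing over $i$ and using $\sum_iy_i=1$ gives $D_\alpha(p\|q)\le D_\alpha(P\|Q)\le\epsilon$. ∎

### Proof of Theorem 2

Write $w=w(\tau_*)$, $c=c(\tau_*)$ and $Z=\sum_iw_i$. We show that every violating $q$ has $D_\alpha(q\|m)>-\ln Z$. If $c=0$, then $Z=1$ and this holds because $q\ne m$. So let $c\ne0$.

Sort $q$ in decreasing order within $[k]$, and separately within its complement. By the rearrangement inequality, this does not increase $D_\alpha(q\|m)$. At least $k_0$ entries had left the top $k$, and they were strictly smaller than those that entered. So after sorting there is a $t$ with

$$
\max_{i\in A}q_i<t<\min_{i\in B}q_i. \tag{4}
$$

The $c_i$ sum to zero. They are nonpositive on $A$, nonnegative on $B$ and zero elsewhere, and $w_i=\tau_*$ whenever $c_i\neq0$. Therefore

$$
\sum_ic_iq_i=\sum_ic_i(q_i-t)>0,\qquad \sum_ic_iw_i=0. \tag{5}
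$$

For $\alpha>1$, the second relation says $\sum_im_i(w_i/m_i)^\alpha=Z$. The first relation and Hölder's inequality then give

$$
1<\sum_im_i\,\frac{q_i}{m_i}\Big(\frac{w_i}{m_i}\Big)^{\alpha-1}
\le\Big(\sum_im_i\Big(\frac{q_i}{m_i}\Big)^{\alpha}\Big)^{\frac1\alpha}Z^{1-\frac1\alpha}
=\big(Z\,e^{D_\alpha(q\|m)}\big)^{1-\frac1\alpha}. \tag{6}
$$

For $\alpha=1$,

$$
D_1(q\|m)=\sum_ic_iq_i+D_1(q\,\|\,w/Z)-\ln Z>-\ln Z. \tag{7}
$$

This proves the certificate. ∎

**Proof of (a).** Every $q$ satisfying (4) is violating, since $T_k(q)$ either misses all of $A$ or contains all of $B$. Raising the entries of $w(\tau)$ on $B$ slightly and normalizing thus shows that each $q^\tau$ is a limit of violating vectors. The second relation in (5) gives $D_\alpha(w/Z\,\|\,m)=-\ln Z$. ∎

**Proof of (b).** Let $u$ equal $M$ on $S$ and $m$ elsewhere, and put $q=u/\sum_iu_i$. Substitution gives $D_\alpha(q\|m)=\epsilon_{\rm robust}$. Since $q$ is constant on $S$, we have $\sum_ic_iq_i=0$. The computations (6) and (7) now give $\epsilon_{\rm robust}\ge\epsilon_*$, with equality only if $q=w/Z$.

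In that case $w$ is constant on $S$, and the constant is $\tau_*$ because $w_k\le\tau_*\le w_{k+1}$. Hence $m_{k+1}\le\tau_*\le m_k$, and $\sum_ic_i=0$ gives $\tau_*=M$. Conversely, if $m_{k+1}\le M\le m_k$, then $w(M)=u$ and $\sum_ic_i(M)=0$, so (1) and (2) agree. ∎

### Proof of Theorem 3

Rényi divergence does not increase under a common measurable map, and it adds over independent coordinates [3]. It therefore suffices to sum the divergences of the one-dimensional shifts $\Delta_i=x_i-\tilde x_i$. For Laplace and Gaussian noise these are $\psi_\alpha(|\Delta_i|/s)$ and $\alpha\Delta_i^2/(2\sigma^2)$ respectively, by direct integration [3].

*Laplace noise.* On $[0,\infty)$, $\psi_\alpha$ is convex and nonnegative and vanishes at $0$. It is thus nondecreasing and superadditive, and the sum is at most $\psi_\alpha(L/s)$.

*Gaussian noise.* Use $\|\Delta\|_2\le\|\Delta\|_d$ for $d\le2$.

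*Even $b$.* Put $Y=\delta_1/s$. The $i$-th divergence is $\mathbb E[(Y+\Delta_i/s)^b-Y^b]$. Odd moments of $Y$ vanish, and $\mathbb EY^{r}=\Gamma((r+1)/b)/\Gamma(1/b)$ for even $r$. Expand by the binomial theorem and use $\sum_i\Delta_i^{2j}\le n^{\max(0,1-2j/d)}L^{2j}$ to obtain $\kappa(L/s)$.

Theorems 1 and 2 now exclude violations at every distance below the stated radius. The endpoint is also covered. Indeed, $h$ is continuous, being the convolution of a bounded function with a density, and violation is the open condition that (4) holds after sorting. ∎

### Proof of Theorem 4

Suppose (3) fails. Since each $q^\tau$ is a limit of violating vectors, some violating $q$ has both divergences below $\epsilon$. The map equal to $m$ at $x$ and to $q$ elsewhere is then Rényi robust but not $\beta$-top-$k$ robust.

Conversely, let $q$ be violating with both divergences finite, so that $q$ is positive. Sorting as before increases neither divergence, so we may assume (4). As $\gamma$ runs over $(0,\infty)$, the total mass of $y=\gamma\,w(t/\gamma)$ moves continuously from $k_0t<1$ to $\infty$. Choose $\gamma$ to make it $1$, so that $y=q^{t/\gamma}$.

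We have $q\ne y$. Otherwise no entry of $y$ on $S$ equals $t$, so nothing is clipped and $q=m$, contradicting (4). For strictly convex differentiable $f$, the tangent-line inequality and $\sum_i(q_i-y_i)=0$ give

$$
\sum_im_if\Big(\frac{q_i}{m_i}\Big)-\sum_im_if\Big(\frac{y_i}{m_i}\Big)
>\sum_i\Big(f'\Big(\frac{y_i}{m_i}\Big)-f'(\gamma)\Big)(q_i-y_i)\ge0 .
$$

For the last step, a nonzero term has $y_i=t$, and its two factors are both negative on $A$ and both positive on $B$. Take $f(u)=u^\alpha$ and $f(u)=u^{1-\alpha}$, or $u\ln u$ and $-\ln u$ if $\alpha=1$. Both divergences for $q$ strictly exceed those for $q^{t/\gamma}$. Under (3), one of them therefore exceeds $\epsilon$. ∎

## WHAT IS ESTABLISHED

1. Rényi robustness with $\epsilon\le\epsilon_*$ implies $\beta$-top-$k$ robustness, for all $n$, $k$, $\beta$, $d$ and all finite $\alpha\ge1$.
2. The threshold of item 1 is the exact infimum of $D_\alpha(q\|m)$ over violating $q$. When both directions of the divergence are used, the exact threshold is (3).
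3. Liu's printed threshold and radii are invalid in general. The radii of Theorem 3 are valid replacements, though we do not claim that they are optimal for a given noise distribution.

## REFERENCES CITED

[1] A. Ghorbani, A. Abid, J. Zou, "Interpretation of Neural Networks Is Fragile," AAAI (2019).

[2] A. Levine, S. Singla, S. Feizi, "Certifiably Robust Interpretation in Deep Learning," arXiv:1905.12105.

[3] I. Mironov, "Rényi Differential Privacy," IEEE Computer Security Foundations Symposium, 263–275 (2017).

[4] B. Li, C. Chen, W. Wang, L. Carin, "Certified Adversarial Robustness with Additive Noise," NeurIPS (2019), arXiv:1809.03113.

[5] A. Liu, S. Liu, B. Wu, L. Xia, Q. C. Li, C. Gan, "Certifiably Robust Interpretation," US Patent 11,687,777 B2 (2023). See also A. Liu, X. Chen, S. Liu, L. Xia, C. Gan, "Certifiably Robust Interpretation via Rényi Differential Privacy," arXiv:2107.01561.

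[6] L. Hu, Y. Liu, N. Liu, M. Huai, L. Sun, D. Wang, "Improving Interpretation Faithfulness for Vision Transformers," ICML (2024), arXiv:2311.17983.

[7] R. E. Barlow, H. D. Brunk, "The Isotonic Regression Problem and Its Dual," J. Amer. Statist. Assoc. 67, 140–147 (1972).

[8] C. H. Lim, S. J. Wright, "Efficient Bregman Projections onto the Permutahedron and Related Polytopes," AISTATS (2016).

[9] K. Dvijotham et al., "A Framework for Robustness Certification of Smoothed Classifiers Using f-Divergences," ICLR (2020).

[10] J. Hayes, "Extensions and Limitations of Randomized Smoothing for Robustness Guarantees," arXiv:2006.04208.

[11] A. Blum, T. Dick, N. Manoj, H. Zhang, "Random Smoothing Might Be Unable to Certify $\ell_\infty$ Robustness for High-Dimensional Images," arXiv:2002.03517.

[12] A. Kumar, A. Levine, T. Goldstein, S. Feizi, "Curse of Dimensionality on Randomized Smoothing for Certifiable Robustness," arXiv:2002.03239.

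[13] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li, "Randomized Smoothing of All Shapes and Sizes," arXiv:2002.08118.
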